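\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\def\<{\langle}
\def\>{\rangle}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\II{\mathbb I}
\def\reals{\mathbb R}
\def\eps{\varepsilon}
\def\sR{{\sf R}}
\def\sP{{\sf P}}
\def\sW{{\sf W}}
\def\sT{{\sf T}}
\def\cw{{\sf c}}
\def\cM{\mathcal M}
\def\cK{\mathcal K}
\def\cF{\mathcal F}
\def\cE{\mathcal E}
\def\hw{\hat w}
\def\hz{\hat z}
\def\tz{\tilde z}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\sign}{sign}

\title{Exact Scaling Laws for Optimally Compressed Training Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

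\begin{document}
\maketitle

\begin{abstract}
When storage is limited, the number $n$ of training images must be traded against
the number $L$ of bits per image. In a multiscale linear model, Mentzer and
Montanari proved that ridge regression on truncated images has excess test error
of order $n^{-\alpha}+L^{-\beta}$.

We determine the smallest worst-case error that any codec and any learner can
achieve in this model, including the leading constant. The formula holds as
$n,L\to\infty$ at arbitrary relative speeds, and it allows dependent and
heavy-tailed image coefficients. For light tails the error has order
$n^{-\beta/(\beta+1)}+(nL)^{-\beta/(\beta+2)}$, which is polynomially smaller than
the earlier law. For power-law tails the storage exponent is strictly larger, and
we compute it. Finally, we obtain the exact law for codecs that may consult the
labels and the data already stored. For independent light-tailed coefficients such
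codecs multiply the effective storage by an explicit logarithmic factor, and this
gain requires that different images receive different numbers of bits.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

A training set that fills its disk can grow only if its examples shrink. Mentzer
and Montanari \cite{MM} measured this trade-off on computer vision tasks and
explained their measurements with a stylized model. In that model, scale $\ell$ of
an image consists of $q^\ell$ coefficients with variance of order $p^{-\ell}$, and
the regression vector has squared norm of order $r^\ell$ at that scale. Their main
theorem concerns ridge regression on the first $L$ coefficients of $n$ images, each
coefficient being counted as a constant number of bits. It gives an excess test
error of order
\begin{equation}\label{eq:MM}
n^{-\alpha}+L^{-\beta},\qquad
\alpha=\frac{2\kappa}{2\kappa+1},\quad \kappa=\frac{\log p}{\log q},\quad
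\beta=\frac{\log(p/r)}{\log q}.
\end{equation}
It assumes independent, light-tailed scales, $rp<1$ and $n\le c_*L^{1+2\kappa}$.
Minimizing \eqref{eq:MM} at total storage $s=nL$ gives
$s^{-\alpha\beta/(\alpha+\beta)}$.

This describes one codec and one learner, up to constant factors. It leaves open the
underlying problem:
\begin{quote}
What is the smallest test error that $n$ images of $L$ bits each can deliver?
\end{quote}
We consider three parts of this problem.
\begin{enumerate}
\item Which features of \eqref{eq:MM} are forced by the bit budget?
\item How does the answer depend on the distribution of the images? Wavelet
coefficients of natural images are neither light-tailed nor independent.
\item Does it help to compress different images to different levels? The discussion
in \cite{MM} suggests that it may.
\end{enumerate}

\subsection{Summary of results}

Let $\sR(n,L)$ be the minimax excess test error over all learners and all ways to
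compress $n$ images into $nL$ bits on average. Let $z$ be the vector of standardized
coefficients of an image, and let $\tau^2$ be the variance of the label noise. Our
main result (Theorem~\ref{thm:main}) is that, as $n,L\to\infty$,
\begin{equation}\label{eq:law}
\sR(n,L)=(1+o(1))\,\sup_{\Lambda}\ \inf_{U:\,I(z;U)\le L}\
\tr\Big[\Big(\Lambda^{-1}+\frac{n}{\tau^2}\Cov\big(\E[z\mid U]\big)\Big)^{-1}\Big].
\end{equation}
Here $\Lambda$ ranges over the covariance matrices compatible with the constraint on
the regression vector, and $U$ ranges over descriptions of a \emph{single} image.
We assume only bounded fourth moments and a martingale structure across scales. The
conditions $rp<1$ and $n\le c_*L^{1+2\kappa}$ are not needed. The three questions
then have the following answers.
\begin{enumerate}
\item Under the distributional assumptions of \cite{MM},
\begin{equation}\label{eq:order}
\sR(n,L)\asymp n^{-\beta/(\beta+1)}+(nL)^{-\beta/(\beta+2)}
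\qquad\text{for all }n,L\ge1 .
\end{equation}
Thus there is no error floor at fixed $L$. The condition $rp<1$ means
$\beta>2\kappa$, so it implies $\alpha<\beta/(\beta+1)$. The second term of
\eqref{eq:order} is a weighted geometric mean of the first term and $L^{-\beta}$.
Hence \eqref{eq:order} is smaller than \eqref{eq:MM} by a power of $n$, uniformly in
$L$, and the storage exponent rises to $\beta/(\beta+2)$. For i.i.d.\ standardized
coefficients we find the constant in the storage law. It is governed by their
optimal sub-Gaussian parameter, which may exceed their variance.

\item The exponent is not determined by the covariance of the images. For i.i.d.\
standardized coefficients with tail index $\gamma>4$, the optimal storage exponent
is $\beta/(\beta+2-2/\gamma)$. We also find the logarithmic correction.

\item Suppose the codec may see the label and the examples stored so far. Then
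\eqref{eq:law} holds with $z$ replaced by $Gz$, where $G$ is an independent standard
normal scalar (Theorem~\ref{thm:adaptive}). For i.i.d.\ light-tailed coefficients
and $1\ll L\ll s^{1/(\beta+2)}$, this multiplies the effective storage by
$2\ln(s^{1/(\beta+2)}/L)$. If no image may use more than $L$ bits, there is no gain
over \eqref{eq:law}, even in the constant.
\end{enumerate}
Section~\ref{sec:model} states these results and Section~\ref{sec:discussion}
discusses their scope. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Related work}

The closest results come from estimation under communication constraints. The
exponents in \eqref{eq:order} are those of the distributed Gaussian white noise
model with smoothness $\beta/2$ \cite{ZL2,SvZ,CW}. Rates for regression on a
one-dimensional random design are known up to logarithmic factors \cite{ZS,YGH}.
Barnes, Han and \"Ozg\"ur \cite{BHO,BO} write the Fisher information of a compressed
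sample in terms of the conditional mean of the score. For sub-Gaussian scores they
bound its trace by a multiple of the number of bits. We use both ideas. It is also
known that regression remains consistent when only a few random attributes of each
example are seen \cite{CSS}. The order \eqref{eq:order} is therefore what this
literature would predict. Our contribution is the exact law for general feature
distributions, its label-dependent version, and the faster rates that they imply.

Exact constants are known in several other settings. These include quantization of
an estimator computed from all the data \cite{ZL1}, the Gaussian CEO problem
\cite{Oo}, and a Gaussian mean under a mutual information constraint \cite{BO}. They
also include a scalar Gaussian or binary correlation estimated from unlimited
samples \cite{HLPS}, following \cite{ZB,HS}. These results concern specific
distributions. We know of no published exact minimax law for nonparametric
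regression from compressed covariates.

Recent work on scaling laws analyzes particular mechanisms, such as quantized
stochastic gradient descent \cite{ZTLZ} and training on mixed resolutions
\cite{FPNA}. Keeping only the examples with large residuals is a known data
reduction method \cite{BKG}. Thresholding is a standard way to code heavy-tailed
sources at low rates \cite{WV}. The last two devices appear in our corollaries.

Our proofs follow the plan of Pinsker's theorem \cite{Pi}, with the van Trees
inequality for the lower bound \cite{GL,BL}. Codes are obtained from the channel
simulation theorem of Li and El Gamal \cite{LE}. For a general distribution of $z$
there are two obstacles. First, the least favorable Gaussian prior need not
concentrate on the parameter set. We repair it at a cost equivalent to $O(1)$ bits
per image. Second, the part of the signal lost in compression acts as extra label
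noise, and it may be largest on the most informative images. We remove it by giving
those images longer descriptions, again at an average cost of $O(1)$ bits.

\section{A stylized model}\label{sec:model}

\subsection{Set up}

We use the model of \cite[Section 3]{MM}. Fix an integer $q\ge2$ and real numbers
$p>q$, $0<r<1$, $\tau>0$. Then $\beta>1$. An image is a sequence
$x=(x^{(0)},x^{(1)},\dots)$ with
$x^{(\ell)}=\sqrt{s_\ell}\,z^{(\ell)}\in\reals^{q^\ell}$ and
$s_\ell\asymp p^{-\ell}$. The training examples are i.i.d., with labels
\[
y_i=\<\theta,x_i\>+\eps_i,\qquad \|\theta^{(\ell)}\|^2\le\tilde K r^\ell ,
\]
where $\eps_i\sim N(0,\tau^2)$ is independent of $x_i$. Put
$w^{(\ell)}=\sqrt{s_\ell}\,\theta^{(\ell)}$. Then $y_i=\<w,z_i\>+\eps_i$, and $w$
lies in
\[
\Theta=\{w:\ \|w^{(\ell)}\|^2\le a_\ell\text{ for all }\ell\},\qquad
a_\ell=\tilde Ks_\ell r^\ell\asymp q^{-\beta\ell}.
\]

\begin{assumption}\label{ass}
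For every $\ell$, $\E[z^{(\ell)}\mid z^{(0)},\dots,z^{(\ell-1)}]=0$ and
$\Cov(z^{(\ell)})=I$. There is a constant $K$ such that
$\E\<v,z\>^4\le K\|v\|^4$ for all $v$.
\end{assumption}

We call $z$ \emph{sub-Gaussian} with parameter $\sigma^2$ if
$\E e^{\<v,z\>}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. In \cite{MM} the scales are
independent and uniformly sub-Gaussian, so $z$ is sub-Gaussian and
Assumption~\ref{ass} holds.

On a fresh uncompressed image, the predictor $\<\hw,z\>$ has test error
$\tau^2+\|\hw-w\|^2$. For an estimator supported on the first $L$ coordinates, this
is the test error of \cite{MM}.

A \emph{codec} maps $(x_1,\dots,x_n)$ and a seed $\omega$ to a binary string $\cw$.
The seed is independent of the data. For each $\omega$ the code is prefix-free, and
$\E|\cw|\le nL$. A \emph{learner} computes $\hw$ from
$(\cw,\omega,y_1,\dots,y_n)$. We define
\[
\sR(n,L)=\inf_{\text{codec, learner}}\ \sup_{w\in\Theta}\ \E\|\hw-w\|^2 .
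\]
As in the experiments of \cite{MM}, $L$ is an average size. Randomized compression
levels and joint compression of the whole data set are both allowed.

\subsection{The scaling law}

Write $z_{\le m}=(z^{(0)},\dots,z^{(m)})$, and let $D_m=\sum_{\ell\le m}q^\ell$ be
its dimension. Mutual information is measured in bits. Define two sets of symmetric
$D_m\times D_m$ matrices:
\begin{align*}
\cM_m(L)&=\big\{M:\ 0\preceq M\preceq\Cov(\E[z_{\le m}\mid U])
 \text{ for some $U$ with }I(z_{\le m};U)\le L\big\},\\
\cK_m&=\big\{\Lambda\succeq0:\ \tr\Lambda_{\ell\ell}\le a_\ell
 \text{ for all }\ell\le m\big\}.
\end{align*}
Here $\Lambda_{\ell\ell}$ is the diagonal block at scale $\ell$. Let
$F(\Lambda,M)=\tr[(\Lambda^{-1}+nM/\tau^2)^{-1}]$, extended by continuity to
singular $\Lambda$, and set
\[
\sP_m(n,L)=\max_{\Lambda\in\cK_m}\ \inf_{M\in\cM_m(L)}F(\Lambda,M),
\qquad \sP_z(n,L)=\sup_m\sP_m(n,L).
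\]
This is the precise meaning of the saddle value in \eqref{eq:law}. It is defined for
all real $n,L>0$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, as $\min(n,L)\to\infty$,
\[
\sR(n,L)=(1+o(1))\,\sP_z(n,L).
\]
The upper bound is attained by applying one randomized encoder to each image
separately. It holds for any centered noise of variance $\tau^2$ that is independent
of the images.
\end{theorem}

Charging the labels to the budget does not change this law. Subtractive dithering
with step $\Delta$ stores a label in $O_\Delta(1)$ bits on average and adds
independent noise of variance $\Delta^2/12$. By Lemma~\ref{lem:basic}(d), the effect
is negligible if $\Delta\to0$ slowly.

\begin{corollary}\label{cor:order}
If in addition $z$ is sub-Gaussian, then \eqref{eq:order} holds.
\end{corollary}

For independent coefficients the saddle point reduces to an allocation of bits among
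scales. For a centered random variable $Z$ with unit variance, let
\[
\mu_Z(R)=\sup\{\Var(\E[Z\mid U]):\ I(Z;U)\le R\}.
\]
Thus $1-\mu_Z$ is Shannon's distortion-rate function. For normal $Z$ we have
$\mu_Z(R)=1-4^{-R}$.

\begin{corollary}\label{cor:iid}
Suppose the entries of $z$ are i.i.d.\ copies of $Z$, with $\E Z^4<\infty$. Then
Theorem~\ref{thm:main} holds with
\[
\sP_z(n,L)=\inf\Big\{\sum_{\ell\ge0}
\frac{q^\ell}{q^\ell/a_\ell+n\mu_Z(R_\ell)/\tau^2}\ :\
R_\ell\ge0,\ \sum_{\ell\ge0}q^\ell R_\ell\le L\Big\}.
\]
\end{corollary}

\subsection{Optimizing $n$ and $L$}

For an integer budget $s$, let $\sR_*(s)=\min_{1\le n\le s}\sR(n,s/n)$. Define the
water-filling function
\begin{equation}\label{eq:water}
\sW(S)=\sum_{\ell\ge0}\min\{a_\ell,\,q^\ell/\lambda\},
\qquad\text{where $\lambda$ solves}\quad
\sum_{\ell\ge0}q^\ell\big(\lambda-q^\ell/a_\ell\big)_+=S .
\end{equation}
As $S\to\infty$, we have $\lambda\asymp S^{(\beta+1)/(\beta+2)}$ and
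$\sW(S)\asymp S^{-\beta/(\beta+2)}$.

\begin{corollary}\label{cor:storage}
In the setting of Corollary~\ref{cor:iid}, suppose that
$\sigma^2=\sup_{t\ne0}2t^{-2}\ln\E e^{tZ}$ is finite. Put
$S=(2\ln2)\,\sigma^2s/\tau^2$. Then, as $s\to\infty$,
\[
\sR_*(s)=(1+o(1))\,\sW(S).
\]
Moreover $\sR(n,L)=(1+o(1))\sW(S)$ whenever $nL=s$, $L\to\infty$ and
$L=o(s^{1/(\beta+2)})$.
\end{corollary}

A wide range of compression levels is therefore optimal. In that range, the
allocation in the proof gives each coefficient at scale $\ell$ a rate proportional
to $(\lambda-q^\ell/a_\ell)_+$. It describes far more than $L$ coefficients, each
with a small fraction of a bit.

\begin{corollary}\label{cor:heavy}
In the setting of Corollary~\ref{cor:iid}, suppose that
$\P(|Z|>t)\asymp t^{-\gamma}$ for $t\ge1$, where $\gamma>4$. Put
$\zeta=1-2/\gamma$. Then for all $n,L\ge1$,
\[
\sR(n,L)\asymp n^{-\beta/(\beta+1)}+
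\bigg[\,n\Big(\frac{L}{\ln(2+n^{1/(\beta+1)}/L)}\Big)^{\zeta}\,
\bigg]^{-\beta/(\beta+1+\zeta)} .
\]
In particular
$\sR_*(s)\asymp\big(s/(\ln s)^{\zeta}\big)^{-\beta/(\beta+2-2/\gamma)}$ for $s\ge2$.
\end{corollary}

\subsection{Compression that depends on the labels}

An \emph{adaptive codec} processes the examples in order. Its $i$-th codeword
$\cw_i$ is a function of $x_i$ and of
$(\omega,y_1,\dots,y_i,\cw_1,\dots,\cw_{i-1})$, and the code is prefix-free given the
latter variables. We require $\sum_i\E|\cw_i|\le nL$ for every $w\in\Theta$. Such a
codec can train a model on the stored data and spend more bits on the examples that
this model predicts badly. The learner again sees the seed, the codewords and the
labels. Let $\sR^{\rm ad}(n,L)$ be the resulting minimax excess error.

Let $G\sim N(0,1)$ be independent of $z$. The vector $Gz$ satisfies
Assumption~\ref{ass} with constant $3K$, so $\sP_{Gz}$ is defined.

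\begin{theorem}\label{thm:adaptive}
Under Assumption~\ref{ass}, the following hold as $\min(n,L)\to\infty$.
\begin{enumerate}
\item[(a)] $\sR^{\rm ad}(n,L)=(1+o(1))\,\sP_{Gz}(n,L)$.
\item[(b)] If an adaptive codec always has $|\cw_i|\le L$ for all $i$, then every
learner has worst-case excess error at least $(1-o(1))\,\sP_z(n,L)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:adaptive}
In the setting of Corollary~\ref{cor:storage}, let $s=nL$, $L\to\infty$ and
$h=s^{1/(\beta+2)}/L\to\infty$. Then
\[
\sR^{\rm ad}(n,L)=(1+o(1))\,\sW(2S\ln h).
\]
In particular, if $L=s^{o(1)}$, the error has order $(s\ln s)^{-\beta/(\beta+2)}$.
\end{corollary}

\section{Discussion}\label{sec:discussion}

The law \eqref{eq:MM} describes truncation followed by ridge regression.
Theorem~\ref{thm:main} shows how much of that error can be avoided. The term
$L^{-\beta}$ arises because truncation deletes the same coefficients from every
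image. Theorem~\ref{thm:adaptive} addresses the choice of compression levels. Levels
chosen at random, or from the images alone, cannot improve on $\sP_z$. Levels chosen
from the residuals of a preliminary model can.

These results are information-theoretic. Our codecs and learners know $\tau$,
$\Theta$ and the distribution of the images, and they share a random seed. We make
no claim of computational efficiency. The noise level is fixed, and the lower bounds
and Theorem~\ref{thm:adaptive} use Gaussian noise. We have not tested whether the
gains can be realized with practical image formats and neural networks.

\appendix
\section{Omitted proofs}\label{app:proofs}

We use three known results.
\begin{itemize}
\item \emph{Channel simulation} \cite[Theorem 1 and Section III]{LE}. Let $X,Y$ take
values in Polish spaces, with $I=I(X;Y)<\infty$. There are a seed independent of $X$
and a prefix-free code, depending on the seed, with the following property. From the
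seed and the codeword of $X$, the decoder produces $Y$ with the prescribed joint
law, and the expected length is at most $I+\log_2(I+1)+5$.
\item \emph{The minimax theorem} \cite{Si}. If $f(u,v)$ is continuous, concave in
$u$ on a compact convex set and convex in $v$ on a convex set, then
$\max_u\inf_vf=\inf_v\max_uf$.
\item \emph{The Gibbs variational formula.}
$\ln\E_Pe^f=\sup_Q\{\E_Qf-\KL(Q\|P)\}$, with $\KL$ in nats. By truncation, it
suffices to take $Q$ with bounded density with respect to $P$.
\end{itemize}
Constants $c,C$ depend only on the model. Constants $C_\delta$ may also depend on a
parameter $\delta\in(0,1/10)$. Limits are taken with $\delta$ fixed, and
$\delta\to0$ at the end. We write
$\bar a_m=\sum_{\ell>m}a_\ell\asymp D_m^{-\beta}$, and we fix
\[
\rho\in\big((\beta+1)/2,\ \beta\big).
\]
In particular $\rho>1$. Finite vectors are padded with zeros when needed, and
$\Proj_\Theta$ is the metric projection onto the closed convex set $\Theta$.

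\subsection{Evaluation of the saddle value}

The quantity $F(\Lambda,M)$ is the Bayes risk for estimating $w\sim N(0,\Lambda)$
from an observation $N(Mw,\tau^2M/n)$. Hence
\begin{equation}\label{eq:Q}
F(\Lambda,M)=\min_AQ_M(A,\Lambda),\quad
Q_M(A,\Lambda)=\tr\big[(I-AM)\Lambda(I-AM)^\sT\big]+\frac{\tau^2}n\tr(AMA^\sT).
\end{equation}
A minimizer is $A=(\tau^2\Lambda^{-1}/n+M)^{-1}$, extended by continuity, and it is
unique if $M\succ0$. By \eqref{eq:Q}, $F$ is concave in $\Lambda$. By its definition
it is convex and nonincreasing in $M$, and $F(\Lambda,tM)\le F(\Lambda,M)/t$ for
$0<t\le1$.

Let $\Lambda_0\in\cK_m$ be block diagonal with blocks $a_\ell q^{-\ell}I$. Using
$(B^{-1})_{jj}\ge1/B_{jj}$ for $B\succ0$, and then Jensen's inequality, we get
\begin{equation}\label{eq:diag}
F(\Lambda_0,M)\ge\sum_{\ell\le m}\frac{q^\ell}{q^\ell/a_\ell+n\mu_\ell/\tau^2},
\qquad\mu_\ell=q^{-\ell}\tr M_{\ell\ell}.
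\end{equation}

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{ass}, with $\sP=\sP_z$, the following hold.
\begin{enumerate}
\item[(a)] If $M_j\in\cM_m(L_j)$ and $(t_j)$ is a finite probability vector, then
$\sum_jt_jM_j\in\cM_m(\sum_jt_jL_j)$.
\item[(b)] If $0\le\mu\le1/2$, then $\mu I\in\cM_m(\mu D_m)$. If $M\in\cM_m(L)$ and
$0\le\mu\le\delta/2$, then
\[
(1-\delta)M+\mu I\in\cM_m\big((1-\delta)L+\mu D_m\big).
\]
\item[(c)] $\sP_m=\inf_M\max_\Lambda F$, and $\sP_m\le\sP\le\sP_m+\bar a_m$.
\item[(d)] $\sP(tn,t'L)\le\sP(n,L)/(tt')$ for $t,t'\in(0,1]$. For $n,L\ge1$,
\[
cn^{-\beta/(\beta+1)}\le\sP(n,L)\le
C\big(n^{-\beta/(\beta+1)}+(nL)^{-\beta/(\beta+2)}\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Draw $j$ with probability $t_j$, independently of $z$, and output $(j,U_j)$.

(b) Take $U=\sqrt\mu\,z_{\le m}+\sqrt{1-\mu}\,g$, with $g$ an independent standard
normal vector. The Gaussian maximum entropy bound gives
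$I(z_{\le m};U)\le-\frac12D_m\log_2(1-\mu)\le\mu D_m$. The conditional mean is at
least as accurate as the best linear predictor, so its covariance is at least
$\mu I$. For the second claim, apply (a) to $M$ and $(\mu/\delta)I$.

(c) The first claim is the minimax theorem. Now let $m'>m$. The leading block of a
matrix in $\cM_{m'}(L)$ lies in $\cM_m(L)$, so padding $\Lambda$ with zeros gives
$\sP_m\le\sP_{m'}$. If $U$ is generated from $z_{\le m}$ alone, then
$\E[z^{(\ell)}\mid U]=0$ for $\ell>m$ by Assumption~\ref{ass}. So $M\in\cM_m(L)$
implies $M\oplus0\in\cM_{m'}(L)$. Padding $A$ with zeros in \eqref{eq:Q} then gives
$\sP_{m'}\le\sP_m+\bar a_m$.

(d) By (a), $t'\cM_m(L)\subset\cM_m(t'L)$, which gives the first claim. For the
lower bound, use \eqref{eq:diag} with $\mu_\ell\le1$ and keep one term with
$q^\ell\asymp n^{1/(\beta+1)}$. For the upper bound, take $M=\mu I$ with
$\mu=\min(1/2,L/D_m)$. Then
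\[
\sP\le\tau^2\Big(\frac{2D_m}n+\frac{D_m^2}{nL}\Big)+\bar a_m .
\]
Choose $D_m\asymp\min\{n^{1/(\beta+1)},(nL)^{1/(\beta+2)}\}$.
\end{proof}

In the rest of this subsection and in Sections~\ref{app:lower}--\ref{app:adaptive},
we take $n\to\infty$ with $L\ge1$. We let $m$ be the least integer with
$\bar a_m\le\delta\sP$, and we put $D=D_m$. Then
\begin{equation}\label{eq:D}
D^{-\beta}\asymp\delta\sP,\qquad \sP_m\ge(1-\delta)\sP,\qquad
cn^{1/(\beta+2)}\le D\le C_\delta n^{1/(\beta+1)}.
\end{equation}
By Lemma~\ref{lem:basic}(c) we can fix $M_0\in\cM_m(L)$ with
$\max_\Lambda F(\Lambda,M_0)\le(1+\delta)\sP$. In the proof of
Theorem~\ref{thm:adaptive}(a), all of $\sP,\cM_m,m,D,M_0$ refer to $Gz$. Otherwise
they refer to $z$.

\begin{lemma}\label{lem:filter}
Let $M\succeq(1-\delta)M_0+I/D$. There is a symmetric matrix $A$ such that, with
$v=\tr(AMA)$,
\begin{equation}\label{eq:filter}
\|(I-AM)w_{\le m}\|^2+\tau^2v/n\le(1+C\delta)\sP\qquad\text{for all }w\in\Theta .
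\end{equation}
Moreover $\|A\|_F^2\le Dv$, $\|A\|_{\rm op}\le D$ and $\|AMA\|_{\rm op}\le D$.
\end{lemma}

\begin{proof}
The function $Q_M$ is affine in $\Lambda$, and it is convex and coercive in $A$. By
the minimax theorem it has a saddle point $(A,\Lambda_*)$, with value
$\max_\Lambda F(\Lambda,M)\le(1+\delta)\sP/(1-\delta)$. Taking
$\Lambda=w_{\le m}w_{\le m}^\sT\in\cK_m$ gives \eqref{eq:filter}. Since $A$ is the
unique minimizer of $Q_M(\cdot,\Lambda_*)$, we have $0\preceq A\preceq M^{-1}$. Thus
$(M^{1/2}AM^{1/2})^2\preceq I$, that is, $AMA\preceq M^{-1}$. The three norm bounds
follow from $M\succeq I/D$.
\end{proof}

\begin{lemma}\label{lem:prior}
There are a matrix $\Lambda\succ0$ and a Lipschitz probability density $\pi$,
supported on $\Theta\cap\reals^D$, such that
\[
\inf_{M\in\cM_m(L)}F(\Lambda,M)\ge(1-2\delta)\sP,\qquad
J_\pi\preceq(1+C\delta)(\Lambda^{-1}+C_\delta D^\beta I),\qquad
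\E_\pi\|w\|^2\le CD^{1-\beta}.
\]
Here $J_\pi=\E_\pi[\nabla\ln\pi\,(\nabla\ln\pi)^\sT]$.
\end{lemma}

\begin{proof}
Let $\Lambda_1$ attain the maximum defining $\sP_m$, and put
$\Lambda=(1-\delta)\Lambda_1+\delta\Lambda_0$. Concavity and \eqref{eq:D} give the
first claim. Set
\[
\lambda_0=2\delta^{-3}\sum_{\ell\le m}a_\ell^{-1}\asymp\delta^{-3}D^\beta,\qquad
\Gamma=(\Lambda^{-1}+\lambda_0I)^{-1},\qquad
\|w\|_*=\max_{\ell\le m}\frac{\|w^{(\ell)}\|}{\sqrt{a_\ell}} .
\]
Let $\bar w\sim N(0,\Gamma)$. Since $\Gamma\preceq\Lambda$ and
$\Gamma\preceq I/\lambda_0$, the variable $\|\bar w^{(\ell)}\|^2$ has mean at most
$a_\ell$ and variance at most $2a_\ell/\lambda_0$. Chebyshev's inequality gives
\[
\P(\|\bar w\|_*^2>1+\delta)\le\sum_{\ell\le m}\frac{2}{\lambda_0\delta^2a_\ell}
=\delta .
\]
Let $\varphi$ be the density of $(1-2\delta)\bar w$. It gives mass at least
$1-\delta$ to $\{\|w\|_*\le1-\delta\}$. Define
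\[
f(w)=\min\{1,(1-\|w\|_*)_+/\delta\},\qquad \pi=f^2\varphi/\E_\varphi f^2 .
\]
Then $\E_\varphi f^2\ge1-\delta$, and $\|\nabla f\|^2\le C\delta^{-2}D^\beta$ almost
everywhere. Hence
\begin{align*}
(1-\delta)J_\pi&\preceq
\E_\varphi\big[(f\nabla\ln\varphi+2\nabla f)(f\nabla\ln\varphi+2\nabla f)^\sT\big]\\
&\preceq\frac{1+\delta}{(1-2\delta)^2}\,\Gamma^{-1}
+4(1+\delta^{-1})\,C\delta^{-2}D^\beta I .
\end{align*}
This is the second claim. Finally $\E_\pi\|w\|^2\le2\tr\Gamma\le2D/\lambda_0$.
\end{proof}

\subsection{Proof of the lower bounds}\label{app:lower}

Fix a codec, adaptive or not, and a learner. Draw $w$ from the prior $\pi$ of
Lemma~\ref{lem:prior}. After a projection we may assume
$\hw\in\Theta\cap\reals^D$. It suffices to bound the Bayes risk from below.

Given the images and the seed, $(w,y_1,\dots,y_n)$ has density proportional to
\[
\pi(w)\prod_i\exp\{-(y_i-\<w,z_i\>)^2/2\tau^2\},
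\]
and $\hw$ is a function of the labels. Integration by parts in $w$ gives
\begin{equation}\label{eq:ibp}
\E\Big[(\hw-w)\Big(\nabla\ln\pi(w)+\tau^{-2}\sum_i\eps_iz_{i,\le m}\Big)^\sT\Big]=I .
\end{equation}
Write $\eps_i=\tau(\sqrt{1-\delta}\,G_i+\sqrt\delta\,G_i')$ with independent
standard normals $G_i,G_i'$. Given $w$, the seed, the images and all the $\eps_j$,
the mean of $G_i$ is $\sqrt{1-\delta}\,\eps_i/\tau$. So \eqref{eq:ibp} still holds
with $\tau^{-2}\eps_i$ replaced by $G_i/(\tau\sqrt{1-\delta})$.

Let $\cF$ be any $\sigma$-field for which $w$ and $\hw$ are measurable. Put
\[
\psi_i=\E[G_iz_{i,\le m}\mid\cF],\qquad
\bar M=\frac1n\Cov\Big(\sum_i\psi_i\Big),\qquad
Y=\nabla\ln\pi(w)+\frac{\sum_i\psi_i}{\tau\sqrt{1-\delta}} .
\]
Then $\E[(\hw-w)Y^\sT]=I$ and $\E[\psi_i\mid w]=0$. The matrix Cauchy--Schwarz
inequality and Lemma~\ref{lem:prior} give
\[
\E\|\hw-w\|^2\ge\tr\Big[\Big(J_\pi+\frac{n\bar M}{(1-\delta)\tau^2}\Big)^{-1}\Big]
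\ge(1-C\delta)\,F\big(\Lambda,(1-\delta)\bar M+\mu I\big),
\]
where $\mu=C_\delta D^\beta/n$. By \eqref{eq:D}, $\mu\to0$. Suppose that $\cF$ can be
chosen so that
\begin{equation}\label{eq:goal}
\bar M\in\cM_m(L+b)\qquad\text{and}\qquad b+D^{\beta+1}/n=o(L),
\end{equation}
with $b$ independent of the codec. Then Lemma~\ref{lem:basic}(b) shows that
eventually $(1-\delta)\bar M+\mu I\in\cM_m(L)$. The risk is therefore at least
$(1-C\delta)\sP$.

By \eqref{eq:D}, $D^{\beta+1}/n\le C_\delta$. So when $L\to\infty$, it suffices to
prove the first part of \eqref{eq:goal} with $b\le C_\delta$. We do this for each
class of codecs. Put $\tilde y_i=\<w,z_i\>+\tau\sqrt\delta\,G_i'$, so that $y_i$ is a
function of $(\tilde y_i,G_i)$. Since $\beta>1$,
\begin{equation}\label{eq:b0}
b_0:=I(z_i;\tilde y_i\mid w)\le
\tfrac12\E\log_2\Big(1+\frac{\|w\|^2}{\delta\tau^2}\Big)
\le C_\delta D^{1-\beta}\to0 .
\end{equation}

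\paragraph{Theorem~\ref{thm:main}.}
Let $V=(w,\omega,\tilde y_1,\dots,\tilde y_n,\cw)$ and
$\cF=\sigma(V,G_1,\dots,G_n)$. The codec does not see the labels, so
$(G_1,\dots,G_n)$ is independent of $(V,z_1,\dots,z_n)$. Hence
$\psi_i=G_i\,\E[z_{i,\le m}\mid V]$ and
$\bar M=n^{-1}\sum_i\Cov(\E[z_{i,\le m}\mid V])$. The images are independent of each
other and of $(w,\omega)$, so
\[
\sum_iI(z_i;V)\le I(z_1,\dots,z_n;V)\le nb_0+H(\cw\mid\omega)\le n(b_0+L).
\]
Lemma~\ref{lem:basic}(a) gives $\bar M\in\cM_m(L+b_0)$.

\paragraph{Theorem~\ref{thm:adaptive}(a).}
Let $\cF_i=\sigma(w,\omega,(y_j,\cw_j)_{j\le i})$ and $\cF=\cF_n$. Later labels and
codewords are functions of $\cF_i$-measurable variables and of fresh images and
noises. Therefore $\psi_i=\E[G_iz_{i,\le m}\mid\cF_i]$. Since $(G_i,z_i)$ is
independent of $\cF_{i-1}$, the $\psi_i$ are martingale differences, and
$\bar M=n^{-1}\sum_i\Cov(\psi_i)$. Moreover
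\[
I(G_iz_i;\cF_i)\le I(G_i,z_i;y_i\mid\cF_{i-1})+H(\cw_i\mid\cF_{i-1},y_i)
\le\tfrac12\E\log_2\frac{\|w\|^2+\tau^2}{\delta\tau^2}+\E|\cw_i| .
\]
By Lemma~\ref{lem:basic}(a), $\bar M$ lies in the set $\cM_m(L+C_\delta)$ associated
with $Gz$.

\paragraph{Theorem~\ref{thm:adaptive}(b).}
Use the same filtration. Let $V_i$ consist of $\tilde y_i$, $\cw_i$ and the variables
generating $\cF_{i-1}$, and let $\hz_i=\E[z_{i,\le m}\mid V_i,G_i]$. Since
$\cF_i\subset\sigma(V_i,G_i)$, Jensen's inequality gives
$\Cov(\psi_i)\preceq\E[G_i^2\hz_i\hz_i^\sT]$. The codeword takes fewer than $2^{L+1}$
values, so $I(z_i;V_i\mid G_i=g)\le b_0+L+1$ for almost every $g$.

Now reweight the probability measure by the density $G_i^2$. This preserves the
conditional law of $(z_i,V_i)$ given $G_i$. In particular $z_i$ keeps its law and
stays independent of $G_i$. Under the new measure, $U=(V_i,G_i)$ satisfies
$I(z_i;U)\le b_0+L+1$, and $\Cov(\E[z_{i,\le m}\mid U])$ equals the original
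$\E[G_i^2\hz_i\hz_i^\sT]$. Hence $\bar M\in\cM_m(L+b_0+1)$. \qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}

\paragraph{The codec.}
By Lemma~\ref{lem:basic}(b), there is a variable $U$, generated from $z_{\le m}$
alone, such that $\hz=\E[z_{\le m}\mid U]$ satisfies
\[
I(z;U)\le(1-\delta)L+1,\qquad M:=\Cov(\hz)\succeq(1-\delta)M_0+I/D .
\]
Take $A$ and $v$ from Lemma~\ref{lem:filter}. If $v=0$, then $A=0$ and the estimator
$\hw=0$ suffices. Otherwise put $W=\|A\hz\|^2/v$, so that $\E W=1$.

We add a second description, whose resolution grows with $W$. Given an integer $k$
and $\eta>0$, let $J$ be the least $j\ge k$ with $W\le q^{\rho(j-k)}$. Put
$\tz=z_{\le J}+\eta g_{\le J}$, where $g$ has independent standard normal entries.
For $u\in\Theta$, splitting according to the value of $J$ gives
\[
\E[W\<u,z-\tz\>^2]\le\eta^2\|u\|^2+\sum_{j\ge k}q^{\rho(j-k)}\bar a_j
\le C(\eta^2+q^{-\beta k}),
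\]
because $\rho<\beta$. We choose $k$ and $\eta$, depending only on $\delta$ and the
model, so that
\begin{equation}\label{eq:second}
\E[W\<u,z-\tz\>^2]\le\delta\tau^2/2\qquad\text{for all }u\in\Theta .
\end{equation}
Let $P_j=\P(J=j)$. Markov's inequality gives $P_j\le q^{-\rho(j-k-1)}$. Given $J=j$,
each entry of $z$ has second moment at most $1/P_j$. Since $J$ is a function of $U$,
the Gaussian maximum entropy bound gives
\[
I(z;\tz\mid U)\le\sum_{j\ge k}P_j\,\frac{D_j}2\log_2\Big(1+\frac1{\eta^2P_j}\Big)
\le C_\delta .
\]
The last step uses $\rho>1$ and the fact that $x\log(1+c/x)$ increases with $x$.
Thus $I(z;\hz,\tz)\le(1-\delta)L+C_\delta$. For large $L$, channel simulation
delivers $(\hz,\tz)$ with expected length at most $L$. We apply it to each image,
with independent seeds.

\paragraph{The learner.}
Given $u\in\Theta$ and a batch of $N$ fresh examples, define
\[
\mathcal T(u)=\Proj_\Theta\Big\{A\Big(\frac1N\sum_i\hz_i\,(y_i-\<u,\tz_i\>)
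+\E[\hz\<u,\tz\>]\Big)\Big\}.
\]
The expectation in this formula does not involve $w$, so the learner can compute it.
The vector multiplied by $A$ has mean $\E[\hz y]=Mw_{\le m}$, by
Assumption~\ref{ass}. Hence
\[
\E\|\mathcal T(u)-w\|^2\le\bar a_m+\|(I-AM)w_{\le m}\|^2
+\frac vN\,\E\big[W(y-\<u,\tz\>)^2\big].
\]
Write $y-\<u,\tz\>=\eps+\<w-u,z\>+\<u,z-\tz\>$. Jensen's inequality gives
$\E\<a,\hz\>^4\le K\|a\|^4$ for all $a$. Applying Cauchy--Schwarz to each row of $A$,
\[
\E[W\<w-u,z\>^2]\le K\|A\|_F^2\|w-u\|^2/v\le KD\|w-u\|^2 .
\]
The noise is centered and independent of $(z,\hz,\tz)$. With \eqref{eq:second} we
obtain
\begin{equation}\label{eq:step}
\E\|\mathcal T(u)-w\|^2\le\bar a_m+\|(I-AM)w_{\le m}\|^2
+\frac vN\big((1+\delta)\tau^2+2KD\|w-u\|^2\big).
\end{equation}

Let $t=\lceil\beta/(\beta-1)\rceil$. Start from $u_0=0$, and compute
$u_{j+1}=\mathcal T(u_j)$ for $j<t$ on disjoint batches of size
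$\lfloor\delta n/t\rfloor$. By \eqref{eq:D}, \eqref{eq:filter} and \eqref{eq:step},
the errors $e_j=\E\|u_j-w\|^2$ satisfy
\[
e_0\le C,\qquad e_{j+1}\le C_\delta(D^{-\beta}+D^{1-\beta}e_j).
\]
Thus $e_t\le C_\delta D^{-\beta}$, and so $De_t\to0$. Output $\mathcal T(u_t)$,
computed on the remaining $N\ge(1-\delta)n$ examples. By \eqref{eq:step} and
\eqref{eq:filter}, its risk is eventually at most $(1+C\delta)\sP$, uniformly on
$\Theta$. \qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:adaptive}}
\label{app:adaptive}

We first compare the two sources $z$ and $Gz$. A superscript on $\cM_m$ indicates
the source.

\begin{lemma}\label{lem:compare}
Let $t>0$ and $\epsilon_t=\E[G^2;|G|>t]$. For every $M\in\cM_m^{Gz}(L)$ there is
$M'\in\cM^z_m(L)$ with $M\preceq t^2M'+\epsilon_tI$. This holds for every $m$.
Consequently $\sP_z(n,L)\le C(\ln n)\,\sP_{Gz}(n,L)$ for $n\ge2$.
\end{lemma}

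\begin{proof}
Let $U$ be a description associated with $M$, generated from $Gz_{\le m}$ alone. Then
$I(z;U,G)=I(z;U\mid G)\le I(G,z;U)\le L$. Put $\hz=\E[z_{\le m}\mid U,G]$ and
$M'=\Cov(\hz)$. Since $\E[\hz\hz^\sT\mid G]\preceq I$, we get
\[
M\preceq\E[G^2\hz\hz^\sT]\preceq t^2M'+\epsilon_tI .
\]
For the last claim take $t^2=4\ln n$, so that $n\epsilon_t\le C$. Every invertible
$\Lambda\in\cK_m$ has $\Lambda^{-1}\succeq cI$. Hence
$\Lambda^{-1}+nM/\tau^2\preceq Ct^2(\Lambda^{-1}+nM'/\tau^2)$, and
$F(\Lambda,M')\le Ct^2F(\Lambda,M)$. This extends to singular $\Lambda$ by
continuity.
\end{proof}

\paragraph{A preliminary estimate.}
Apply the scheme of Theorem~\ref{thm:main} to $k$ disjoint groups of
$\lfloor\delta n/k\rfloor$ examples, where $k$ is a constant. By
Lemma~\ref{lem:basic}(d), Lemma~\ref{lem:compare} and \eqref{eq:D}, each of the $k$
estimates has risk at most $D^{-\beta+o(1)}$. So each is within
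$\frac13D^{-\rho/2}$ of $w$, except with probability at most $D^{\rho-\beta+o(1)}$.

We combine them by the majority rule of \cite{NY}. Let $u$ be an estimate that is
within $\frac23D^{-\rho/2}$ of more than half of the estimates, and let $u=0$ if
there is none. Then
\begin{equation}\label{eq:pilot}
\|u-w\|^2\le D^{-\rho},
\end{equation}
except with probability at most $2^kD^{(\rho-\beta+o(1))k/2}$. We fix $k$ so large
that this is eventually at most $D^{-\beta-2}$. Both the learner and the encoder of
the remaining $N\ge(1-\delta)n$ examples can compute $u$.

\paragraph{The codec.}
Let $\E_0$ denote expectation when $G\sim N(0,1)$ is independent of $z$. By
Lemma~\ref{lem:basic}(b), there is $U_0$, generated from $Gz_{\le m}$, with
$I(G,z;U_0)\le(1-\delta)L+2$ and such that $\psi_0=\E_0[Gz_{\le m}\mid U_0]$ has
covariance at least $(1-\delta)M_0+2I/D$.

Clip the entries of $\psi_0$ to $[-D^2,D^2]$, round them to multiples of $D^{-2}$,
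and call the result $\bar\psi$. Let $T=\lceil(\ln D)^{2/3}\rceil$. Then
$e^T=D^{o(1)}$, while $e^{-T^2}$ decays faster than every power of $D$. Define
\[
U=\begin{cases}(\lfloor G\rfloor,\bar\psi)&\text{if }|G|<T,\\
\varnothing&\text{otherwise,}\end{cases}
\qquad\psi=\E_0[Gz_{\le m}\mid U],\qquad M=\E_0[\psi\psi^\sT].
\]
Note that $\psi=0$ when $|G|\ge T$. The fourth moment bound gives
$\E_0\|\psi_0-\bar\psi\,1_{|G|<T}\|^2\le CD^{-3}$. For every unit vector $a$,
$\<a,\psi\>$ is the best predictor of $\<a,Gz_{\le m}\>$ given $U$. The triangle
inequality in $L^2$ therefore gives
\[
(1-a^\sT Ma)^{1/2}\le(1-a^\sT\Cov(\psi_0)a)^{1/2}+CD^{-3/2}.
\]
So eventually $M\succeq(1-\delta)M_0+I/D$. Take $A$ and $v$ from
Lemma~\ref{lem:filter}.

We have $I(G,z;U)\le(1-\delta)L+2+H(\lfloor G\rfloor)$, and $U$ takes at most
$2^{CD\ln D}$ values. Use a two-bit header to signal one of three cases:
$U=\varnothing$, a channel simulation codeword for $U$, or the index of $U$. When
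$U\ne\varnothing$, choose the shorter of the last two. For large $L$,
\begin{equation}\label{eq:length}
\E_0|\cw|\le(1-\delta/2)L,\qquad|\cw|\le CD\ln D,\qquad
|\cw|=2\ \text{ if }|G|\ge T .
\end{equation}

The actual encoder runs this code with $G$ replaced by the residual
$(y-\<u,z\>)/\tau$, using independent seeds for different examples. The learner
decodes $U_i$, evaluates the function $\psi$ at $U_i$ to get $\psi_i$, and outputs
\[
\hw=\Proj_\Theta\Big\{A\Big(Mu_{\le m}+\frac\tau N\sum_i\psi_i\Big)\Big\}.
\]

\paragraph{Change of measure.}
Condition on a value of $u$ that satisfies \eqref{eq:pilot}, and denote the residual
by $G$. Given $z$, it has law $N(\xi,1)$, where $\xi=\<w-u,z\>/\tau$. Let $\phi$ be
the standard normal density, and put
\[
\II[f]=\int_{-T}^T\E_0[f\mid G=g]\,dg .
\]
If $f$ vanishes for $|G|\ge T$, then $\E f=\II[f\phi(G-\xi)]$ and
$\E_0f=\II[f\phi(G)]$.

On each interval $[j,j+1)\subset[-T,T)$ with integer $j$, the function $\phi$ varies
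by a factor of at most $e^T$. Up to a null set, the event $\{\lfloor G\rfloor=j\}$ is
determined by $U$. So Jensen's inequality gives
$\E_0[\<a,\psi\>^4\mid\lfloor G\rfloor=j]\le KT^4\|a\|^4$. Let
$\cE=\{|\xi|\le T^{-2}\}$. Summing over $j$, and using Assumption~\ref{ass} and
Markov's inequality for $\xi$, we get
\begin{equation}\label{eq:moments}
\II[\<a,\psi\>^4]\le D^{o(1)}\|a\|^4,\qquad
\II[\xi^4]+\II[1_{\cE^c}]\le D^{-2\rho+o(1)} .
\end{equation}
On $\cE\cap\{|G|<T\}$ we have $\phi(G-\xi)\le e^{1/T}\phi(G)$. Elsewhere we use
$\phi\le1$. From \eqref{eq:length}, \eqref{eq:moments} and Cauchy--Schwarz applied to
each row of $A$, we eventually have
\begin{align}
\E|\cw|&\le2+e^{1/T}(1-\delta/2)L+D^{1-2\rho+o(1)}\le(1-\delta/3)L,
\label{eq:len2}\\
\E\|A\psi\|^2&\le e^{1/T}v+\|A\|_F^2\,D^{-\rho+o(1)}\le(1+o(1))\,v .\label{eq:var2}
\end{align}

For the mean, write $\phi(G-\xi)=\phi(G)(1+G\xi)+\Delta$. The main term contributes
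\[
\E_0[\psi(1+G\xi)]=M(w-u)_{\le m}/\tau .
\]
Here the scales above $m$ drop out, because $U$ is generated from $(G,z_{\le m})$.
The remainder satisfies $|\Delta|\le CT^2\xi^2\phi(G)$ on $\cE\cap\{|G|<T\}$, and
$|\Delta|\le C|\xi|$ everywhere. For a unit vector $a$, H\"older's inequality,
Lemma~\ref{lem:filter} and \eqref{eq:moments} give
\begin{align*}
\big|\II[\<a,A\psi\>\Delta]\big|
&\le CT^2\|AMA\|_{\rm op}^{1/2}(\E\xi^4)^{1/2}
+C\,\II[\<Aa,\psi\>^4]^{1/4}\,\II[\xi^4]^{1/4}\,\II[1_{\cE^c}]^{1/2}\\
&\le D^{1/2-\rho+o(1)}+D^{1-3\rho/2+o(1)}=o(D^{-\beta/2}).
\end{align*}
The last step uses $3\rho-2>2\rho-1>\beta$.

Before projection, the estimator thus has mean $AMw_{\le m}+o(D^{-\beta/2})$. By
\eqref{eq:var2}, its total variance is at most $(1+o(1))\tau^2v/N$. By \eqref{eq:D}
and \eqref{eq:filter}, its risk is eventually at most $(1+C\delta)\sP$.

Finally, failure of \eqref{eq:pilot} adds $O(D^{-\beta-2})=o(\sP)$ to the risk. By
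\eqref{eq:length}, it adds $o(1)$ to the expected length of each codeword. Together
with \eqref{eq:len2}, this shows that the budget is met for every $w\in\Theta$. \qed

\subsection{Proofs of the corollaries}

The optimality conditions for a separable convex program show that
\begin{equation}\label{eq:Wvar}
\sW(S)=\min\Big\{\sum_{\ell\ge0}\frac{q^\ell}{q^\ell/a_\ell+\chi_\ell}\ :\
\chi_\ell\ge0,\ \sum_{\ell\ge0}q^\ell\chi_\ell\le S\Big\},
\end{equation}
with minimizer $\chi_\ell=(\lambda-q^\ell/a_\ell)_+$. In particular
$\sW(S)\le\sW(tS)\le\sW(S)/t$ for $0<t\le1$. By \eqref{eq:diag}, for every $m$,
\begin{equation}\label{eq:trace}
\text{if }\ n\tr M/\tau^2\le S\ \text{ for all }M\in\cM_m(L),\quad\text{then}\quad
\sP\ge\sW(S)-\bar a_m .
\end{equation}

A codec and a learner may ignore examples. Hence $\sR_*(s)=\sR(s,1)$. For the same
reason, for every fixed integer $N_0$,
\begin{equation}\label{eq:small}
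\sR(n\vee N_0,L\vee N_0)\le\sR(n,L)\le C,\qquad
\sR(n,L)\le\sR(\lfloor nL/N_0\rfloor,N_0)\quad\text{if }L\le N_0\le nL .
\end{equation}
So the order statements in Corollaries~\ref{cor:order} and~\ref{cor:heavy} need only
be proved for $n,L\ge N_0$. For large $N_0$, Theorem~\ref{thm:main} gives
$\sR\asymp\sP_z$ in that range.

\begin{proof}[Proof of Corollary~\ref{cor:order}]
Apply the Gibbs formula to linear functions and to the conditional law of
$z_{\le m}$ given $U$. It shows that $\|\E[z_{\le m}\mid U]\|^2$ is at most
$2\sigma^2$ times the divergence of that law from the law of $z_{\le m}$. Averaging
gives the inequality of \cite{BO}:
\begin{equation}\label{eq:BO}
\tr M\le(2\ln2)\,\sigma^2L\qquad\text{for all }M\in\cM_m(L).
\end{equation}
Letting $m\to\infty$ in \eqref{eq:trace}, we get
\begin{equation}\label{eq:PW}
\sP_z(n,L)\ge\sW\big((2\ln2)\sigma^2nL/\tau^2\big)\ge c\,(nL)^{-\beta/(\beta+2)}.
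\end{equation}
Lemma~\ref{lem:basic}(d) supplies the remaining bounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
Assumption~\ref{ass} holds with $K=\max(3,\E Z^4)$. The function $\mu_Z$ is
nondecreasing, and it is concave by the argument of Lemma~\ref{lem:basic}(a). Given
$U$ with $I(z_{\le m};U)\le L$, let $R_\ell$ be the average of $I(z_j;U)$ over the
entries $z_j$ at scale $\ell$. Independence gives
$\sum_{\ell\le m}q^\ell R_\ell\le L$. Concavity gives $\mu_\ell\le\mu_Z(R_\ell)$ in
\eqref{eq:diag}. So $\sP_m$ is at least the stated infimum with both sums restricted
to $\ell\le m$.

Conversely, pass the entries through independent channels, using a common channel of
rate at most $R_\ell$ at scale $\ell$. Then $M$ is block diagonal with blocks
$\mu_\ell I$, and $\mu_\ell$ can be taken arbitrarily close to $\mu_Z(R_\ell)$. The
matrix $A=(\tau^2\Lambda_0^{-1}/n+M)^{-1}$ also has scalar blocks. So
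$Q_M(A,\Lambda)$ is a nondecreasing function of the traces
$\tr\Lambda_{\ell\ell}$ alone. Hence, for all $\Lambda\in\cK_m$,
\[
F(\Lambda,M)\le Q_M(A,\Lambda)\le Q_M(A,\Lambda_0)=F(\Lambda_0,M),
\]
and \eqref{eq:diag} is an equality for this $M$. Let $m\to\infty$. The omitted terms
sum to at most $\bar a_m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:storage}]
We first show that
\begin{equation}\label{eq:slope}
\lim_{R\to0}\mu_Z(R)/R=(2\ln2)\,\sigma^2 .
\end{equation}
By concavity the limit equals $\sup_{R>0}\mu_Z(R)/R$. Call it $(2\ln2)\sigma_1^2$.
The scalar case of \eqref{eq:BO} gives $\sigma_1\le\sigma$. For the converse, let $Q$
have bounded density $f$ with respect to the law $P$ of $Z$. Take a binary $U$ with
$\P(U=1\mid Z)=\epsilon f(Z)$. As $\epsilon\to0$,
\[
(\ln2)\,I(Z;U)=\epsilon\KL(Q\|P)+O(\epsilon^2),\qquad
\Var(\E[Z\mid U])\ge\epsilon(\E_QZ)^2 .
\]
Hence $(\E_QZ)^2\le2\sigma_1^2\KL(Q\|P)$. As in \cite{BG}, the Gibbs formula now
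gives $\ln\E e^{tZ}\le\sigma_1^2t^2/2$ for all $t$. So $\sigma\le\sigma_1$, which
proves \eqref{eq:slope}.

Suppose that $s=nL\to\infty$ and $h=s^{1/(\beta+2)}/L\to\infty$. With the minimizer
of \eqref{eq:Wvar}, take $R_\ell=L\chi_\ell/S$ in Corollary~\ref{cor:iid}. Then
$\sum_\ell q^\ell R_\ell=L$ and $\max_\ell R_\ell\le L\lambda/S\le C/h\to0$. By
\eqref{eq:slope}, $n\mu_Z(R_\ell)/\tau^2=(1-o(1))\chi_\ell$ uniformly in $\ell$.
Together with \eqref{eq:PW}, this gives
\begin{equation}\label{eq:lowrate}
\sP_z(n,L)=(1+o(1))\,\sW(S).
\end{equation}
Theorem~\ref{thm:main} now yields the second claim. This also gives the upper bound
on $\sR_*(s)$.

For the lower bound on $\sR_*(s)=\sR(s,1)$, apply Section~\ref{app:lower} with $n=s$
and $L=1$. By \eqref{eq:D} and \eqref{eq:PW}, $D\le C_\delta n^{1/(\beta+2)}$, so
$D^{\beta+1}/n\to0$. By \eqref{eq:b0}, $b_0\to0$. Thus \eqref{eq:goal} holds, and
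$\sR(s,1)\ge(1-o(1))\sP_z(s,1)\ge(1-o(1))\sW(S)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:heavy}]
We first show that, as $R\to0$,
\begin{equation}\label{eq:heavymu}
\mu_Z(R)\asymp\big(R/\ln(1/R)\big)^{\zeta}.
\end{equation}
Choose $t$ with $t^\gamma=C_1\ln(1/R)/R$, where $C_1$ is a large constant. The
variable $U=\sign(Z)1_{|Z|>t}$ has entropy at most $Ct^{-\gamma}\ln t\le R$. It also
satisfies $\Var(\E[Z\mid U])\ge t^2\P(|Z|>t)\ge ct^{2-\gamma}$. This proves the lower
bound.

For the upper bound, let $I(Z;U)\le R$. Put $\hat Z=\E[Z\mid U]$ and
$V=\hat Z1_{|\hat Z|\le t}$. By Jensen's inequality,
\[
\E\hat Z^2-\E V^2\le4\E(|\hat Z|-t/2)_+^2\le4\E(|Z|-t/2)_+^2\le Ct^{2-\gamma}.
\]
Let $Z_1=Z1_{|Z|\le t}-\E[Z1_{|Z|\le t}]$. Then $|Z_1|\le2t$ and
$\E|Z-Z_1|\le Ct^{1-\gamma}$, so
\[
\E V^2=\E VZ\le\E VZ_1+Ct^{2-\gamma}.
\]
For $|u|\le(\ln t)/t$, concavity of the logarithm on $[1,1+2t]$ gives
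$e^{|uZ_1|}\le(1+|Z_1|)^2$. Hence
\[
\E e^{uZ_1}\le1+\tfrac12u^2\,\E[Z_1^2(1+|Z_1|)^2]\le e^{Cu^2}.
\]
Put $\eta=(\ln t)/t^2$. Apply the Gibbs formula conditionally on $U$, with
$u=\eta V$, and average. This gives $\eta\,\E VZ_1\le R\ln2+C\eta^2\E V^2$. Since
$\eta\to0$, we conclude that
$\E V^2\le C(R/\eta+t^{2-\gamma})\le Ct^{2-\gamma}$. This proves
\eqref{eq:heavymu}.

Now let $d$ solve $d^{\beta+1}=n\mu_Z(L/d)$. For $n,L\ge1$ we have $d\ge c$. Let $m$
be the least nonnegative integer with $q^m\ge d$. Every allocation in
Corollary~\ref{cor:iid} has $R_m\le L/d$, so its $m$-th term is at least
$cd^{-\beta}$. The allocation $R_\ell=L/D_m$ for $\ell\le m$ has value at most
\[
\frac{\tau^2D_m}{n\mu_Z(L/D_m)}+\bar a_m\le Cd^{-\beta},
\]
by concavity of $\mu_Z$. Thus $\sP_z\asymp d^{-\beta}$.

It remains to compute $d$. Put $d_0=n^{1/(\beta+1)}$, so that $d\le d_0$. If
$L\ge d_0$, then $d\asymp d_0$, and the first term of the claimed rate dominates. If
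$L<d_0$, then $d\ge cL$, and \eqref{eq:heavymu} gives
\[
(d/L)^{\beta+1+\zeta}\,\ln^\zeta(2+d/L)\asymp(d_0/L)^{\beta+1}.
\]
Hence $\ln(2+d/L)\asymp\ln(2+d_0/L)$ and
$d^{\beta+1+\zeta}\asymp n\big(L/\ln(2+d_0/L)\big)^\zeta$. So $d^{-\beta}$ has the
order of the second term, and it is at least the first.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adaptive}]
By Theorem~\ref{thm:adaptive}(a), it suffices to evaluate $\sP_{Gz}$.

For the lower bound take $t^2=2(1+\delta)\ln h$, so that
$\epsilon_t\le Cth^{-1-\delta}$. Let $m$ be the least integer with
$\bar a_m\le\delta\sW(t^2S)$. Then $D_m\le C_\delta(t^2s)^{1/(\beta+2)}$, and so
$D_m\epsilon_t=o(L)$. By Lemma~\ref{lem:compare} and \eqref{eq:BO}, every
$M\in\cM_m^{Gz}(L)$ satisfies $n\tr M/\tau^2\le(1+o(1))t^2S$. Now \eqref{eq:trace}
gives $\sP_{Gz}\ge(1-\delta-o(1))\sW(t^2S)$.

For the upper bound take $t^2=2(1-\delta)\ln h$ and $P_t=\P(|G|>t)$. Then
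$P_th\to\infty$. Put $L'=(L-2)/P_t$ and $n'=nP_tt^2$. Reveal
$B=\sign(G)1_{|G|>t}$. When $B\ne0$, also reveal a description of $z_{\le m}$ with
information at most $L'$. The total information is at most $2+P_tL'=L$, and
$|\E[G\mid B]|\ge t$ when $B\neq0$. Therefore
\[
P_tt^2\,\cM^z_m(L')\subset\cM_m^{Gz}(L)\quad\text{for all }m,
\qquad\text{and so}\qquad\sP_{Gz}(n,L)\le\sP_z(n',L').
\]
We have $n'L'=(1-o(1))t^2s$, and eventually
$(n'L')^{1/(\beta+2)}/L'\ge P_th\to\infty$. So \eqref{eq:lowrate} gives
$\sP_z(n',L')=(1+o(1))\sW(t^2S)$.

In both bounds $\sW(t^2S)=(1+O(\delta))\sW(2S\ln h)$. Letting $\delta\to0$ completes
the proof.
\end{proof}

\end{document}
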